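# Spikes or outliers? Sharp limits for robust estimation of the intercept and of wavelet coefficients in sparse additive models

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately the intercept, or an empirical wavelet coefficient at resolution $n^a$, $0\le a<1$, can be estimated in a sparse additive model with symmetric heavy-tailed errors. A fixed number of components lie in a ball of the Besov space $\mathcal B^t_{\kappa,\omega}$, and the low-dimensional design densities are bounded above and below. The root-$n$ rate is attainable without any error moments if $t\kappa>(1+a)/2$. If $t\kappa<(1+a)/2$ and the errors have tail index $\nu<2$, no estimator attains it, even when the error law is known. In that region we find the exact minimax exponent, the worst case being taken over the components and the unknown design. For polynomial tails with $\nu>2$, a nonvanishing characteristic function and a uniform design, the non-robust sample average is asymptotically minimax in the same region, including the constant. For the intercept, Student errors with $\nu>2$ and $\kappa\le2$, the minimax constant therefore jumps at $t\kappa=1/2$ from the inverse Fisher information to the error variance.

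**Keywords** Additive regression · Besov spaces · Heavy tails · M-estimation · Minimax lower bounds · Wavelet coefficients

**Mathematics Subject Classification** Primary 62G08 · 62G35; Secondary 62C20

## 1 Introduction

Wavelet methods are built to keep large localized deviations, and robust methods are built to discard them. Amato et al. (2022) combine the two in sparse additive models whose components belong to $\mathcal B^t_{\kappa,\omega}$ with $t+1/\kappa-1/2>0$. They set the intercept aside as being estimable at rate $n^{-1/2}$. They treat the wavelet coefficients as the parameters of a robust linear regression and tune the loss by its parametric efficiency. The truncation error of the wavelet series enters only at the end.

The truncated part of an inhomogeneous function can, however, contain narrow spikes. These look like vertical outliers, yet they contribute to the intercept and to the coefficients. We determine when this makes the parametric picture unattainable, and what can be attained instead.

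More precisely, we observe i.i.d. pairs $(\mathbf X_i,Y_i)$, with $\mathbf X_i\in[0,1]^p$ and

$$Y_i=f(\mathbf X_i)+\varepsilon_i,\qquad f(\mathbf x)=\mu+\sum_{j\in S}f_j(x^j),\qquad i=1,\dots,n. \tag{1}$$

The set $S$ is unknown, and the errors are symmetric and independent of the covariates. The target is

$$\theta_n=\frac1n\sum_{i=1}^n w(\mathbf X_i)f(\mathbf X_i) \tag{2}$$

for a known weight $w$. For $w\equiv1$ this is the intercept, when the components are centered on the sample as in Amato et al. (2022). When $w$ is a normalized wavelet in one covariate, at resolution $n^a$, it is a noise-free empirical wavelet coefficient.

Under the assumptions of Sect. 2, the critical line is $t\kappa=(1+a)/2$. Above it, the root-$n$ rate is attainable for every symmetric error law. Below it, for tail index $0\le\nu<2$ and an unknown design, the minimax error is $n^{-\gamma+o(1)}$, where

$$\gamma=\frac12-\Big(1-\frac\nu2\Big)h,\qquad h=\min\Big\{\frac{1+a-2t\kappa}{2\kappa-\nu},\ \frac{1-a}{\nu}\Big\}. \tag{3}$$

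Here $\nu=0$ stands for all symmetric laws of bounded scale, and the second entry of the minimum is then infinite. For a uniform design and a class of finite-variance laws that includes Student laws, no estimator improves asymptotically on the worst-case risk of the plain average below the line. This region meets both the condition of Amato et al. (2022) and the customary condition $t>1/\kappa-1/2$. It contains, for example, $\kappa=2$ with $t<1/4$.

The closest positive results are those of Brown et al. (2008) and Cai and Zhou (2009), who obtain nearly Gaussian wavelet coefficients from binned medians on a univariate grid. The Besov risk bound of the latter paper requires $2t^2/(1+2t)>1/\kappa$, which forces $t\kappa>1$. Averkamp and Houdré (2005) and Li and Neykov (2026) study estimation of the whole function under non-Gaussian noise. Efficiency gains from the shape of the error law go back to, among others, Cuzick (1992) for partially linear models and Müller et al. (2006) for the mean response.

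For $a=0$ our threshold is an analogue of the elbow at sparsity $\sqrt n$ for the sum of a sparse Gaussian mean vector (Collier et al. 2017). Related sequence models with non-Gaussian noise are treated by Comminges et al. (2021) and Xie and Huang (2025). To our knowledge, the critical line in model (1), the exponent (3) and the minimaxity of the average are new.

Several of our tools are borrowed. The initial fit is a minimum distance estimator in the manner of Yatracos (1985). The phase of a characteristic function was used to remove symmetric noise by Delaigle and Hall (2016); see also Jin and Cai (2007). Our sharp lower bound must neutralize close design points, which can tell a spike from an outlier. It does so by combining moment matching (Lepski et al. 1999) with a perturbation of the design, as in Robins et al. (2009) and Kennedy et al. (2024). For variance estimation under rough designs, see Aronow and Lopatto (2026).

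Section 2 gives the assumptions and the estimator. Section 3 contains the results and their proofs. Section 4 gives examples, and Sect. 5 concludes.

## 2 Robust estimation of coefficients in sparse additive models

Fix $0<t<1$, $1\le\kappa<\infty$ and $1\le\omega\le\infty$. Larger values of $t$ lie above the critical line and are covered by inclusion. The Besov seminorm $|g|_{t,\kappa,\omega}$ is the norm of $s^{-t}\Delta(g,s)$ in $L^\omega((0,1),ds/s)$, where

$$\Delta(g,s)=\sup_{0<u\le s}\|g(\cdot+u)-g\|_{L^\kappa[0,1-u]}.$$

**Assumption 1** (Components and design) The constants $k\ge1$, $R>0$ and $D>1$ are fixed, and $\log p=O(n^\eta)$ for every $\eta>0$.

(i) $f$ belongs to the class $\mathcal F$ of functions (1) with $|S|\le k$ and $|f_j|_{t,\kappa,\omega}\le R$.

(ii) The design belongs to the class $\mathcal D$ in which any set of at most $2k$ covariates has a joint density with values in $[1/D,D]$.

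**Assumption 2** (Weight) $w(\mathbf x)=\sqrt J\,W(J(x^1-x_0))$, where $J\asymp n^a$ with $0\le a<1$, and $A=[x_0,x_0+1/J]\subset[0,1]$. The fixed function $W$ is bounded, piecewise continuous and supported in $[0,1]$, and $\int W^2=1$. We put $m=n/J$.

For $\nu\ge0$, let $\mathcal E_\nu$ be the class of symmetric error laws $F$ such that

$$\mathbb P(|\varepsilon|>\sigma_0x)\le\tfrac14x^{-\nu}\qquad\text{for all }x\ge1,$$

where $\sigma_0$ is a given scale. We say that $F$ has *exact tail index* $\nu>0$ if it has a symmetric density $\phi(x)\asymp(1+|x|)^{-1-\nu}$. Such a law lies in $\mathcal E_\nu$ for some $\sigma_0$. In the upper bounds we rescale so that $\sigma_0=1$. The characteristic function of $F$ is denoted by $\chi$.

We write $\langle u\rangle=\min(|u|,1)$ and $\rho_q(u)=\min(|u|,|u|^q)$. Note that $\rho_q(u)\le|u|^\kappa$ when $q\ge\kappa$. The constants $c,C$ do not depend on $n$, and the symbols $O_P,o_P$ are uniform over the classes considered.

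Two elementary facts are needed. If $\bar g$ is obtained by averaging $g$ over $K\ge2$ equal bins, Jensen's inequality gives

$$\|g-\bar g\|_\kappa\le2\Delta(g,1/K)\le CK^{-t}|g|_{t,\kappa,\omega}. \tag{4}$$

If $g$ is constant on consecutive intervals of length $1/M$ and vanishes elsewhere, then $\Delta(g,s)\le2\min(1,Ms)^{1/\kappa}\|g\|_\kappa$. Hence

$$|g|_{t,\kappa,\omega}\le CM^t\|g\|_\kappa\qquad\text{if }t\kappa<1. \tag{5}$$

**The three-step estimator.** Split the sample into halves. One half, split again, is used for Steps 1 and 2. The other half, with empirical measure $P_N$, is used in Step 3 to estimate $P_N[wf]$. The halves then exchange roles, and the two estimates are averaged in proportion to their sample sizes. Undefined quantities are set to zero.

Put $\beta_0=1/(2t+1)$, and choose $\beta\in[\beta_0,1)$ and $0<\delta<(1-\beta)/2$. Let $K_0$ and $K$ be $n^{\beta_0}$ and $n^\beta$ rounded up to powers of two, and let $b=n^{-\delta}$.

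*Step 1 (coarse sparse fit).* Let $\mathcal V$ consist of the additive functions of at most $k$ covariates whose components are constant on $K_0$ equal bins. Let $\check f$ minimize over $g\in\mathcal V$, up to $1/n$,

$$\sup_{g',g''\in\mathcal V}\Big|\operatorname*{ave}_i\ \tanh\{Y_i-g(\mathbf X_i)\}\,\mathbf 1\{g'(\mathbf X_i)>g''(\mathbf X_i)\}\Big|.$$

*Step 2 (local M-estimation and thresholding).* For each $j\le p$ and each of $K$ equal bins $I$, let $\hat d_{jI}$ solve

$$\sum_{i:\,X_i^j\in I}\tanh\{Y_i-\check f(\mathbf X_i)-\hat d_{jI}\}=0.$$

Set

$$\tilde f(\mathbf x)=\check f(\mathbf x)+\sum_{j,I}\hat d_{jI}\,\mathbf 1\{|\hat d_{jI}|>b/(4k)\}\,\mathbf 1\{x^j\in I\}.$$

*Step 3 (phase correction).* The weight $w$ is a difference of two weights lying between $\sqrt J\,\mathbf 1_A(x^1)$ and $C\sqrt J\,\mathbf 1_A(x^1)$. We treat these separately, so suppose that $w$ is such a weight. Put $\bar w=P_Nw$, $Q_N[g]=P_N[wg]/\bar w$ and $Z=Y-\tilde f(\mathbf X)$.

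For an integer $L$, let $\lambda_l=l/(2L)$, and let $c_1,\dots,c_L$ solve the Vandermonde system

$$\sum_{l=1}^Lc_l\lambda_l^{2j-1}=\mathbf 1\{j=1\},\qquad j=1,\dots,L. \tag{6}$$

For a scale $H\ge1$, the estimate of $P_N[wf]$ is

$$P_N[w\tilde f]+\bar wH\sum_{l=1}^Lc_l\arg Q_N\big[e^{\mathrm i\lambda_lZ/H}\big]. \tag{7}$$

The scale $H$ acts as a robustness tuning constant. Below the critical line it will grow as a power of $n$.

## 3 Main statistical results

We first show that, apart from a uniformly small error, $\tilde f$ misses only what lies beyond resolution $K$.

**Proposition 1** *Suppose that Assumption 1 holds and $F\in\mathcal E_0$. There is a nonrandom function $e\ge0$ with $\mathbb E\,e(\mathbf X)^\kappa\le CK^{-t\kappa}$ such that, with probability tending to one uniformly, $|f-\tilde f|\le b+e$ everywhere.*

*Proof* Let $\Psi(u)=\mathbb E\tanh(\varepsilon+u)$. This function is odd, increasing, 1-Lipschitz and bounded by one. Since $\mathbb P(|\varepsilon|\le1)\ge3/4$, it also satisfies $|\Psi(u)|\ge c\langle u\rangle$.

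*The coarse fit.* Once the three supports are fixed, the functions averaged in Step 1 are products of members of two bounded VC-subgraph classes of index $O(K_0)$. There are at most $p^{3k}$ choices of supports. The uniform $L^2$ entropy at radius $s\le1$ is thus at most $C\{K_0\log(2/s)+\log p\}$. By the entropy integral bound, the averages deviate uniformly from their expectations by $O_P(\sqrt{K_0/n})$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

Let $f^0\in\mathcal V$ be the bin-averaged version of $f$. By (4), $\mathbb E|f-f^0|(\mathbf X)\le CK_0^{-t}$. Uniformly in $g,g',g''$, the average in Step 1 therefore equals

$$\mathbb E\big[\Psi(f^0-g)\mathbf 1\{g'>g''\}\big]+O_P(n^{-t/(2t+1)}).$$

The criterion is thus $O_P(n^{-t/(2t+1)})$ at $f^0$, and hence also at $\check f$. Take $(g',g'')=(f^0,\check f)$ and $(\check f,f^0)$, and put $r=f-\check f$. This gives

$$\epsilon_n:=\int\langle r\rangle\,dP_{\mathbf X}=O_P(n^{-t/(2t+1)}).$$

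Condition on $\check f$. The function $r$ is additive in a nonempty set $S'\supset S$ of at most $2k$ covariates, and its Lebesgue integral satisfies $\int\langle r\rangle\le D\epsilon_n$. Comparing points that differ only in coordinate $j$ gives

$$\iint\langle r_j(s)-r_j(s')\rangle\,ds\,ds'\le2D\epsilon_n.$$

After subtracting a suitable constant from $r_j$, we have $\int\langle r_j\rangle\le2D\epsilon_n$. By subadditivity, the remaining constant term $c_0$ satisfies $\langle c_0\rangle\le C\epsilon_n$, and we absorb it into one component. Thus

$$r=\sum_{j\in S'}r_j,\qquad\int_0^1\langle r_j\rangle\le C\epsilon_n. \tag{8}$$

Put $r_j=0$ for $j\notin S'$, and let $v_j=r_j-\bar r_j$, with averages taken over the $K$ bins. The partitions are nested, so $v_j=f_j-\bar f_j$ for $j\in S$, and $v_j=0$ otherwise.

*The local fits.* By Chernoff's bound, all $pK$ bins contain at least $cn/K$ points with probability tending to one. For a sample of size $N'$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability that the empirical distribution function deviates by more than $s$ by $2e^{-2N's^2}$ (Massart 1990). Since $\tanh$ has total variation 2, with probability tending to one we have, for all $j$ and $I$,

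$$\big|\mathbb E[\Psi(r(\mathbf X)-\hat d_{jI})\mid X^j\in I]\big|\le C\sqrt{K\log(pn)/n}.$$

Here the expectation is over a new $\mathbf X$.

Given $X^j\in I$, every other covariate has density at most $D^2$. By (8), replacing $r$ by $r_j$ changes the expectation by at most $C\epsilon_n$. With $d=\hat d_{jI}-\bar r_j(I)$, we obtain

$$\big|\mathbb E[\Psi(v_j-d)\mid X^j\in I]\big|\le\epsilon_n':=C\big\{\epsilon_n+\sqrt{K\log(pn)/n}\big\}=o_P(b).$$

Suppose that $d>0$; the other sign is symmetric. Considering $v\le d/2$ and $v>d/2$ separately gives

$$\Psi(v-d)\le-\Psi(d/2)+|v|\min(1,4/d)\le-\langle d\rangle\,(c-4|v|/d).$$

With $v_{jI}=\mathbb E[|v_j|\mid X^j\in I]$, it follows that $\langle d\rangle(c-4v_{jI}/d)\le\epsilon_n'$. Hence $|d|\le C(v_{jI}+\epsilon_n')$ once $\epsilon_n'$ is small.

With probability tending to one, $C\epsilon_n'\le b/(4k)$. Thresholding then removes every $j\notin S'$. Each $j\in S'$ contributes an error of at most $b/(2k)+|v_j|+Cv_{jI}$. Let $e$ be the sum over $j\in S$ of the last two terms. Jensen's inequality and (4) give the bound on $\mathbb Ee^\kappa$. □

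The next lemma controls the bias of the phase correction.

**Lemma 1** *Let $q=2L+1$. There are $c,C>0$, depending only on $L$, with the following property. If $\mathbb E\rho_q(U)\le c$, then $\operatorname{Re}\mathbb Ee^{\mathrm i\lambda_lU}\ge1/2$ for all $l$, and*

$$\Big|\sum_lc_l\arg\mathbb Ee^{\mathrm i\lambda_lU}-\mathbb EU\Big|\le C\,\mathbb E\rho_q(U).$$

*Proof* Put $s=\mathbb E\rho_q(U)$ and $U'=U\mathbf 1\{|U|\le1\}$. Since $\mathbb E|U-U'|\le s$, passing to $U'$ changes the mean and the characteristic function on $[-1,1]$ by at most $s$.

On that interval, $g(\lambda)=\mathbb Ee^{\mathrm i\lambda U'}$ satisfies $|g-1|\le s^{1/q}$ and $|g^{(j)}|\le s^{j/q}$ for $1\le j\le q$. The $q$th derivative of $\log g$ is a linear combination of products $\prod_ig^{(j_i)}/g$ with $\sum_ij_i=q$, so it is bounded by $Cs$. The function $\arg g=\operatorname{Im}\log g$ is odd and has derivative $\mathbb EU'$ at zero. Taylor's formula to order $2L$ and (6) complete the proof. □

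**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $0\le\nu<2$. The following bounds hold uniformly over $\mathcal F$, $\mathcal D$ and $\mathcal E_\nu$.*

*(i) If $t\kappa>(1+a)/2$, there is an estimator with $\hat\theta-\theta_n=O_P(n^{-1/2})$.*

*(ii) If $t\kappa\le(1+a)/2$, then for every $\eta>0$ there is an estimator with $\hat\theta-\theta_n=O_P(n^{-\gamma+\eta})$, where $\gamma$ is given by (3).*

*Proof* In (7), take $q=2L+1\ge\max\{\kappa,1/(2\delta)\}$ and

$$H=\max\Big\{1,\ \big(\sqrt{nJ}\,K^{-t\kappa}\big)^{1/(\kappa-\nu/2)}\Big\}.$$

Put $s_n=m^{-1/2}H^{-\nu/2}$, which tends to zero. Condition on a pilot satisfying Proposition 1, and let $r=f-\tilde f$. With probability tending to one, $\bar w\asymp J^{-1/2}$ and $Q_N$ gives each observation mass at most $C/m$.

Since $\rho_q(r/H)\le(2b/H)^q+(2e/H)^\kappa$, Markov's inequality gives

$$Q_N[\rho_q(r/H)]=O_P\big(n^{-1/2}H^{-1}+JH^{-\kappa}K^{-t\kappa}\big)=O_P(s_n). \tag{9}$$

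For $|\lambda|\le1/2$, the characteristic function is real and satisfies

$$\chi(\lambda/H)\ge\tfrac34\cos\tfrac12-\tfrac14>\tfrac25,\qquad 1-\chi(\lambda/H)\le\mathbb E\min(\varepsilon^2/H^2,2)\le CH^{-\nu}.$$

Given the covariates, $Q_N[e^{\mathrm i\lambda Z/H}]$ has mean $\chi(\lambda/H)\,Q_N[e^{\mathrm i\lambda r/H}]$ and variance at most $Cs_n^2$. The positive factor $\chi(\lambda/H)$ does not affect the argument. Lemma 1, applied under $Q_N$, and (9) now give

$$\sum_lc_l\arg Q_N[e^{\mathrm i\lambda_lZ/H}]=Q_N[r]/H+O_P(s_n).$$

The error of (7) is therefore $O_P(J^{-1/2}Hs_n)=O_P(n^{-1/2}H^{1-\nu/2})$.

In case (i), choose $\beta$ so that $\beta t\kappa>(1+a)/2$. Then $H=1$ for large $n$. In case (ii), taking $\beta$ close to one gives the first entry of the minimum in (3).

For the second entry, let $\nu>0$ and use the plain average $n^{-1}\sum_iw(\mathbf X_i)Y_i$. It has $O_P(m)$ nonzero weights, each at most $C\sqrt J$ in absolute value. Truncate the symmetric errors at a large multiple of $m^{1/\nu}$ and apply Chebyshev's inequality. The error is $O_P(n^{-1}\sqrt J\,m^{1/\nu})=O_P(n^{-1/2}m^{1/\nu-1/2})$, as required. □

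We now show that the exponent cannot be improved. Under a random design, many spikes may be hit by several observations, and their agreeing responses reveal that they are not outliers. In part (i) below we couple the sign of each spike with the local design density. The spikes that are hit more than once then carry no information about the sign of $\theta_n$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and that $t\kappa<(1+a)/2$. For every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup\ \mathbb P\big(|\hat\theta-\theta_n|\ge n^{-\gamma'-\eta}\big)\ge\tfrac12$$

*in each of the following cases.*

*(i) $F$ is any known law of exact tail index $\nu\in(0,2)$, the supremum is over $\mathcal F$ and $\mathcal D$, and $\gamma'=\gamma$.*

*(ii) The design is uniform, the supremum is over $\mathcal F$ and $\mathcal E_0$, and $\gamma'$ is the value of $\gamma$ at $\nu=0$.*

*(iii) The design is uniform, $F$ is as in (i), and the supremum is over $\mathcal F$. Here $\gamma'<1/2$ is given by (3) with $2\kappa-\nu$ replaced by $2\kappa-\nu+2(1+\nu)t\kappa$.*

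*Proof* Fix $h'>0$ smaller than the value of $h$ that defines $\gamma'$, and put

$$H=n^{h'},\qquad\pi=(mH^\nu)^{-1/2}/\log n.$$

Then $\pi\to0$. Also $m\pi\to\infty$, because $\nu h'<1-a$.

*Spike heights.* In cases (i) and (iii), let $V$ be uniform on $[H,2H]$. Then $\phi(y\pm V)\le\Lambda\phi(y)$ with $\Lambda=CH^{1+\nu}$. Moreover $\mathbb E\phi(y\pm V)\le CH^\nu\phi(y)$. Indeed, the left side is at most $1/H$ for $|y|\le4H$, and at most $C\phi(y)$ otherwise.

In case (ii), let $V=H$ and $\varepsilon=H\Xi+\varepsilon'$. Here $\varepsilon'\sim\mathcal N(0,\sigma_0^2/4)$ and, independently, $\mathbb P(\Xi=z)=\frac9{11}10^{-|z|}$ for $z\in\mathbb Z$. This law belongs to $\mathcal E_0$, and its density satisfies $\phi(y\pm H)\le\Lambda\phi(y)$ with $\Lambda=10$.

In all three cases, for $l\ge1$,

$$\mathbb E\prod_{i=1}^l\phi(y_i\pm V)\le CH^\nu\Lambda^{l-1}\prod_{i=1}^l\phi(y_i). \tag{10}$$

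*Signs and local densities.* In case (i), fix a small $\tau>0$ and an integer $L>1/\tau$, and take $M\asymp n^{1+\tau}$. Choose distinct points $g_1,\dots,g_L$ in $[1/D,2-1/D]$, and solve $\sum_ia_ig_i^l=\mathbf 1\{l=1\}$ for $l=1,\dots,L$. Let $(\zeta,G)$ equal $(\operatorname{sign}a_i,g_i)$ with probability proportional to $|a_i|$. Then

$$\mathbb E[\zeta G]>0,\qquad\mathbb E[\zeta G^l]=0\quad(2\le l\le L). \tag{11}$$

In cases (ii) and (iii), put $\zeta=G=1$ and take $M\asymp n\Lambda$.

*The two priors.* After changing the sign of $w$ if necessary, $w\ge c\sqrt J$ on an interval $A_0\subset A$ of length $c/J$. Tile $A_0$ with cells of length $1/M$. For each cell, independently draw $(\zeta,G)$, $V$ and $B\sim\mathrm{Bernoulli}(\pi)$.

Give $X^1$ density $G$ on the left half of the cell, $2-G$ on the right half, and 1 outside $A_0$. Let the other covariates be independent and uniform. This design belongs to $\mathcal D$.

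Under the prior labelled $\pm$, let $f=\pm B\zeta V$ when $x^1$ lies in the left half of the cell, and let $f=0$ elsewhere. Write $\mathbb P_\pm$ for the resulting laws of the data. Since $t\kappa<1$, inequality (5) gives

$$\mathbb E|f|^\kappa_{t,\kappa,\omega}\le CM^{t\kappa}\pi H^\kappa/J\le C(M/n)^{t\kappa}\,n^{t\kappa-(1+a)/2}H^{\kappa-\nu/2}.$$

This tends to zero by the choice of $h'$, provided that $\tau$ is small enough in case (i). Hence $f\in\mathcal F$ with probability tending to one.

*Separation.* By (11), $\pm\mathbb E_\pm\theta_n\ge c\pi HJ^{-1/2}$. Given the draw from the prior, the variance of $\theta_n$ has expectation at most $C\pi H^2/n$. The variance of its conditional mean is at most $C\pi H^2/M$. The ratio of the total variance to the squared mean is thus $O(1/(m\pi))$, which tends to zero. With probability tending to one,

$$\pm\theta_n\ge c\pi HJ^{-1/2}=c\,n^{-1/2}H^{1-\nu/2}/\log n. \tag{12}$$

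*Indistinguishability.* The covariates have the same law under $\mathbb P_+$ and $\mathbb P_-$. A cell with $l$ points in its left half and $l'$ in its right half contributes the factor $G^l(2-G)^{l'}$ to their likelihood. Given the covariates, the cells therefore remain independent, and $B$ and $V$ keep their laws and remain independent of $\zeta$.

For $l\ge1$, the responses in the left half have conditional density $(1-\pi)\phi^{\otimes l}+\pi q_\pm$, where the densities $q_\pm$ obey the bound (10). The Kullback–Leibler divergence between the two conditional laws is at most

$$\frac{\pi^2}{1-\pi}\int\frac{(q_+-q_-)^2}{\phi^{\otimes l}}\le C\pi^2H^\nu\Lambda^{l-1}. \tag{13}$$

All other responses have the same conditional law under both priors.

In case (i), the probability that some cell contains more than $L$ points is $O(n(n/M)^L)=o(1)$. If $l\ge2$ and $l+l'\le L$, then (11) gives $\mathbb E[\zeta G^l(2-G)^{l'}]=0$. The sign $\zeta$ is then conditionally symmetric, so $q_+=q_-$. Only cells with $l=1$ contribute, and their expected number is at most $m$.

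In cases (ii) and (iii), $l$ is binomial and

$$\mathbb E[\Lambda^{l-1}\mathbf 1\{l\ge1\}]\le\mathbb E[l\Lambda^{l-1}]\le(n/M)e^{n\Lambda/M}\le Cn/M.$$

There are at most $M/J$ cells.

In every case, outside an event of vanishing probability, the conditional divergence has expectation at most $Cm\pi^2H^\nu=C/\log^2n$. By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ tends to zero. Consequently $\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge1-o(1)$ for every estimator. Combine this with (12), and let $h'$ approach $h$. □

**Remark 1** The proof applies equally to the population coefficient $\mathbb E[w(\mathbf X)f(\mathbf X)]$. For a uniform design and $\int W=0$, this is the ordinary wavelet coefficient of $f_1$. The discontinuities of $f$ play no role. Mollifying at a sufficiently small scale preserves the bound (5) and, with probability tending to one, changes no value $f(\mathbf X_i)$.

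When the variance is finite, the plain average is root-$n$ consistent, and the question is whether a robust loss improves its efficiency. For the uniform design and a known $F$, put

$$\mathcal R_n(T)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbb E\min\{n(\hat\theta-\theta_n)^2,T\}.$$

If $\liminf_n\mathcal R_n(T)$ and $\limsup_n\mathcal R_n(T)$ have the same limit as $T\to\infty$, we call this limit the *minimax constant*.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold, the design is uniform and $t\kappa<(1+a)/2$. Let $F$ have exact tail index $\nu>2$, variance $\sigma^2$ and a nowhere vanishing characteristic function. Then the minimax constant is $\sigma^2$, and it is attained by $n^{-1}\sum_iw(\mathbf X_i)Y_i$.*

*Proof* The average has mean squared error $\sigma^2/n$ for every $f$. For the lower bound, we make the spikes imitate a perturbation of $F$ whose score is the identity function.

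*An approximation.* Let $\mathcal H=L^2(dx/\phi)$ and $s=(1+\nu)/2$. The Fourier transform maps $\mathcal H$ isomorphically onto the $L^2$ Sobolev space of order $s$. Hence the functions $g$ with $\hat g\in C_c^\infty$ are dense in $\mathcal H$.

Since $\nu>2$, there is an integer $j$ with $s\le j<\nu$, and $\chi\in C^j$. For $g$ as above, $\hat g/\chi\in C_c^j$, so $g=\xi*\phi$ for some $\xi\in\mathcal H$.

Translation by $u$ has norm at most $C(1+|u|)^s$ on $\mathcal H$. As $s<\nu$, convolution with $\phi$ is bounded on $\mathcal H$. The functions $\xi*\phi$ with $\xi$ bounded and compactly supported are therefore dense as well.

Use them to approximate $x\phi(x)$, whose squared norm is $\sigma^2$, and take real odd parts. We obtain a bounded odd $\xi$, supported in some interval $[-u_0,u_0]$, for which both

$$\mathcal I=\|\xi*\phi\|^2_{\mathcal H}\qquad\text{and}\qquad\alpha=\int u\,\xi(u)\,du=(\xi*\phi,\,x\phi)_{\mathcal H}$$

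are as close to $\sigma^2$ as we wish.

*The prior.* Tile $A$ with cells $I$ of length $1/M$, where $M\asymp n\log n$. Let $w_I$ be the average of $w$ on $I$. Then $M^{-1}\sum_Iw_I^2$ is at most one and tends to one.

Put $\pi=m^{-1/2}\log n$ and fix $z_0>0$. Given $z\in[-z_0,z_0]$, let $f$ vanish for $x^1\notin A$ and take independent constant values on the cells, with laws

$$(1-\pi)\delta_0+\pi\,\mathrm{Unif}[-u_0,u_0]+zn^{-1/2}w_I\,\xi(u)\,du.$$

These are probability measures for large $n$, because $n^{-1/2}\max_I|w_I|=o(\pi)$. By (5), $\mathbb E|f|^\kappa_{t,\kappa,\omega}\le CM^{t\kappa}\pi/J\to0$. Also, uniformly in $z$, the mean of $\sqrt n\,\theta_n$ tends to $\alpha z$, and its variance is $O(\pi)$.

*The information.* Condition on the covariates. The responses in a cell with $l\ge1$ points have density at least $(1-\pi)\phi^{\otimes l}$. The derivative of this density in $z$ is

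$$n^{-1/2}w_I\int\prod_{i=1}^l\phi(y_i-u)\,\xi(u)\,du.$$

For $l=1$, the Fisher information of the cell is thus at most $w_I^2\mathcal I/\{n(1-\pi)\}$. For $l\ge2$, the same bound holds with $C^l$ in place of $\mathcal I$, since $\phi(y-u)\le C\phi(y)$ for $|u|\le u_0$.

Now $\mathbb P(l=1)\le n/M$ and $\mathbb E[C^l\mathbf 1\{l\ge2\}]=O(n^2/M^2)$. The total information about $z$ is therefore at most $\mathcal I+o(1)$.

The van Trees inequality states that the Bayes quadratic risk is at least the reciprocal of the sum of the average Fisher information and the information of the prior (Gill and Levit 1995). Choose a smooth prior on $[-z_0,z_0]$ that vanishes at the endpoints and has information $C/z_0^2$. Every estimator $\hat z$ then satisfies

$$\mathbb E(\hat z-z)^2\ge\{\mathcal I+C/z_0^2+o(1)\}^{-1}.$$

Take for $\hat z$ the value $\sqrt n\,\hat\theta/\alpha$ clipped to $[-z_0,z_0]$. For $T\ge4\alpha^2z_0^2$,

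$$\alpha^2(\hat z-z)^2\le\min\{(\sqrt n\,\hat\theta-\alpha z)^2,T\}.$$

The loss on the right is bounded and Lipschitz. Replacing $\alpha z$ by $\sqrt n\,\theta_n$ and restricting to $f\in\mathcal F$ change its expectation by $o(1)$. Hence $\liminf_n\mathcal R_n(T)\ge\alpha^2/(\mathcal I+C/z_0^2)$, which can be made arbitrarily close to $\sigma^2$. □

Our last result shows that parametric efficiency is recovered on the other side of the line, for a fixed weight. When $\kappa\le2$, its smoothness condition is exactly $t\kappa>1/2$.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold, $w$ does not depend on $n$, $F\in\mathcal E_0$ is fixed, and $t>\max\{1/4,1/(2\kappa)\}$. Let $\psi$ be odd and bounded, with three bounded continuous derivatives and $\alpha=\mathbb E\psi'(\varepsilon)\ne0$. There is an estimator, not using $F$, such that uniformly over $\mathcal F$ and $\mathcal D$*

$$\hat\theta-\theta_n=\frac1{n\alpha}\sum_{i=1}^nw(\mathbf X_i)\psi(\varepsilon_i)+o_P(n^{-1/2}). \tag{14}$$

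*If the design is uniform and $F$ has finite Fisher information $I(F)$, the minimax constant is $1/I(F)$.*

*Proof* By inclusion we may assume that $\kappa\le2$. We first combine pilots at several resolutions, in the spirit of Lepski et al. (1997).

Let $\tau=(1-\beta_0)/(L+1)$. For $l=0,\dots,L$, apply Proposition 1 with $\beta_l=\beta_0+l\tau$ and $\delta_l=(1-\beta_l)/2-\tau/4$. This gives $\tilde f_l$, $K_l$, $b_l$ and $e_l$. Put $\hat f_0=\tilde f_0$, and let $\hat f_l$ be the pointwise projection of $\hat f_{l-1}$ on $[\tilde f_l-b_l,\tilde f_l+b_l]$.

Projection is a contraction, and $f$ is within $e_l$ of this interval. Thus $|f-\hat f_l|\le e_l+\min(|f-\hat f_{l-1}|,2b_l)$. By induction, $r=f-\hat f_L$ satisfies

$$|r|\le b_0+\sum_{l=1}^L\min(e_{l-1},2b_l)+e_L.$$

With probability tending to one, therefore,

$$\int\rho_3(r)\,dP_{\mathbf X}\le C\Big(b_0^3+\sum_{l=1}^Lb_l^{3-\kappa}K_{l-1}^{-t\kappa}+K_L^{-t\kappa}\Big)\le Cn^{-\Gamma+3\tau}.$$

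Here $\Gamma$ is the minimum of $(3-\kappa)(1-\beta)/2+t\kappa\beta$ over $\beta\in[\beta_0,1]$. It equals $\min\{3t/(2t+1),t\kappa\}$, which exceeds $1/2$. For a large fixed $L$, the integral is $o(n^{-1/2})$. Hölder's inequality then gives

$$\int|r|\,dP_{\mathbf X}=o(n^{-1/6}),\qquad\int\langle r\rangle^2dP_{\mathbf X}=o(n^{-1/3}).$$

Replace Step 3 by the one-step estimate

$$P_N[w\hat f_L]+P_N[w\psi(Z)]\big/P_N[\psi'(Z)],\qquad Z=Y-\hat f_L(\mathbf X).$$

The function $\Psi(u)=\mathbb E\psi(\varepsilon+u)$ is odd. Hence $|\Psi(u)-\alpha u|\le C\rho_3(u)$ and $|\Psi'(u)-\alpha|\le C\langle u\rangle^2$. Given the pilot, the variables $w\{\psi(Z)-\psi(\varepsilon)-\Psi(r)\}$ are centered and have variance $o(1)$. It follows that

$$P_N[w\psi(Z)]=P_N[w\psi(\varepsilon)]+\alpha P_N[wr]+o_P(n^{-1/2}).$$

Moreover $P_N[\psi'(Z)]=\alpha+o_P(n^{-1/3})$ and $P_N[wr]=o_P(n^{-1/6})$. Dividing, and combining the two halves, proves (14).

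The Fisher information is the supremum of $(\mathbb E\psi')^2/\mathbb E\psi^2$ over $\psi\in C_c^1$ (Huber 1981, Sect. 4.4). By symmetry and mollification, smooth odd functions suffice. So (14) gives the upper bound $1/I(F)$.

For the lower bound, use the submodel $f=zn^{-1/2}\tilde w(x^1)$ with $\tilde w$ Lipschitz. Its information is $I(F)\int\tilde w^2$, and $\sqrt n\,\theta_n=z\int w\tilde w+o_P(1)$. Apply the van Trees argument of Theorem 3, and let $\tilde w\to w$ in $L^2$. □

## 4 Examples

The Student law with $\nu$ degrees of freedom has exact tail index $\nu$ and Fisher information $(\nu+1)/(\nu+3)$. It is a normal scale mixture, so its characteristic function is positive. Table 1 lists the consequences for the intercept.

**Table 1** The intercept for $\kappa=2$. Exponents refer to an unknown design in $\mathcal D$, and constants to the uniform design

| Errors | $t<1/4$ | $t>1/4$ |
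|---|---|---|
| All of $\mathcal E_0$ | exponent $1/4+t$ | root-$n$ |
| Cauchy | exponent $(1+2t)/3$ | root-$n$, constant $2$ |
| Student, $\nu=3/2$ | exponent $2(1+t)/5$ | root-$n$, constant $9/5$ |
| Student, $\nu=3$ | root-$n$, constant $3$ | root-$n$, constant $3/2$ |

Theorem 3 also covers a centered normal law contaminated by any fixed positive proportion of a Student law with $\nu>2$. For such errors, below the critical line, no choice of loss or tuning constant improves on the minimax constant of the plain average.

The obstruction is not confined to small $t$. Take $\kappa=1$, $t=3/4$ and Cauchy errors. A coefficient at resolution $n^a$ is root-$n$ estimable when $a<1/2$. For $a>1/2$, its minimax exponent is $\frac12-\frac12\min(a-\frac12,\,1-a)$, which equals $3/8$ at $a=3/4$.

## 5 Conclusions

The line $t\kappa=(1+a)/2$ marks the limit of the parametric description of robust coefficient estimation in model (1). Above it, symmetry of the errors is enough for the root-$n$ rate. Below it, tails of index $\nu<2$ cost a power of $n$, and for the finite-variance laws of Theorem 3 robust losses bring no minimax gain.

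The theorems of Amato et al. (2022) are conditional on gradient and curvature bounds, and we do not contradict them. Our results show that root-$n$ estimation of the intercept does not extend to infinite-variance errors throughout their Besov range, whatever the estimator.

Some limitations remain. Our estimators use $t$, $\kappa$, $\nu$, $k$ and $\sigma_0$, and Step 1 is a combinatorial search. The upper bounds need joint design densities, and not only marginal ones. The rate in (3) is determined up to a factor $n^{o(1)}$. For a known uniform design and $0<\nu<2$ we have located the critical line, but our upper and lower exponents need not coincide. Constants on the line are not determined here, nor are those above it outside the range of Theorem 4.
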